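# Sharp bounds on the classical hardness of identifying quantum functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the identification task, a learner must name the concept that labels a dataset but never has to evaluate it. Molteni, Marshall and Dunjko showed that a classical "approximate-correct" algorithm for a well-separated class of quantum functions would place the target language in $\mathsf{HeurBPP}^{\mathsf{NP}^{\mathsf{NP}^{\mathsf{NP}}}}$. Under the same hypotheses, we prove that the target agrees with a language in $\mathsf{ZPP}^{\mathsf{NP}^{\mathsf{NP}}}$ on all but at most $B-1$ inputs of each length, where $B$ is the sample size. This removes one level of the polynomial hierarchy and reduces the number of errors from exponential to polynomial. The target also lies in $\mathsf{NP/poly}\cap\mathsf{coNP/poly}$, and for standard $\mathsf{BQP}$-complete targets we obtain $\mathsf{BQP}\subseteq\mathsf{NP}\cap\mathsf{coNP}$. The non-uniform bound has an exact converse, and no relativizing proof removes another level. We also prove hardness for learners that can err and, under a non-uniform assumption, for arbitrary proper PAC learners.

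## 1 Introduction

A quantum learner can outperform a classical one for two reasons. The labeling function may be hard to evaluate, or it may be hard to find from the data. Gyurik and Dunjko [GD23] distinguished these possibilities. The second leads to the *identification task*, in which the learner only outputs the index of a concept in a prescribed class.

The strongest general hardness result we know for this task with $\mathsf{BQP}$ concepts is the main theorem of Molteni, Marshall and Dunjko [MMD25, Theorem 5]. It concerns approximate-correct algorithms, which are proper PAC learners with two additional guarantees on every dataset. If the concepts are pairwise far apart, such a classical algorithm implies
$$(\mathcal L,\mathsf{Unif})\in\mathsf{HeurBPP}^{\mathsf{NP}^{\mathsf{NP}^{\mathsf{NP}}}}$$
for the target language $\mathcal L$. This conclusion uses three nested oracles and permits errors on exponentially many inputs. The theorem also stops applying once the learner has any chance of returning a completely wrong concept.

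That proof inverts the learner to sample labeled datasets. We instead extract from the learner a test that distinguishes entirely correct labels from entirely wrong ones. The test forces the target to have small nondeterministic circuits. It also lets us search for a nearly correct circuit without being given any correct label. Our contributions are as follows.

1. We improve the conclusion to $\mathsf{ZPP}^{\mathsf{NP}^{\mathsf{NP}}}$ with at most $B-1$ exceptional inputs per length, and derive two worst-case consequences (Theorem 1).
2. We show that the non-uniform bound and the number of exceptions are optimal. Relative to an oracle, so is the number of nested $\mathsf{NP}$ oracles (Theorem 2).
3. We extend hardness to arbitrary concept classes and to learners that merely favor correct labels over their complement (Theorem 3).
4. We prove a theorem for ordinary proper PAC learners, and obtain necessary and sufficient assumptions for separations in a task of learning observables (Theorem 4 and Corollary 1).

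The theorem of [MMD25] is also stated for average-case-smooth classes. Appendix F shows that this case needs an additional hypothesis, which its proof uses implicitly. With that hypothesis, Theorem 1 covers it too.

## 2 Preliminaries

Complexity-theoretic conventions and the results we cite are collected in Appendix B.

### 2.1 PAC framework

A concept class $\mathcal F$ consists, for each $n$, of functions $f^\alpha:\{0,1\}^n\to\{0,1\}$ indexed by strings $\alpha$ of polynomial length. Let $\Delta(f,g)$ be the fraction of inputs on which $f$ and $g$ differ.

A *proper PAC learner* receives uniformly random examples labeled by $f^\alpha$. In time $\mathrm{poly}(n,1/\epsilon,1/\delta)$ it outputs, with probability at least $1-\delta$, an index $\beta$ with $\Delta(f^\alpha,f^\beta)\le\epsilon$.

**Definition 1 (Distinct and smooth classes [MMD25]).** The class $\mathcal F$ is *$c$-distinct* if $\Delta(f^\alpha,f^\beta)\ge c$ whenever $\alpha\ne\beta$. It is *average-case-smooth*, for a metric $d$ on strings and a number $C>0$, if $\Delta(f^\alpha,f^\beta)\ge C\,d(\alpha,\beta)$ for all indices $\alpha,\beta$.

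A *target* is a sequence $f=(f^{\alpha_n})_n$, and its language is $\mathcal L=f^{-1}(1)$. As in [MMD25], reductions know the index of the target. We therefore take $\alpha_n$ to be computable from $1^n$ in polynomial time.

### 2.2 Definitions of the identification tasks

A *dataset* is a function $y:S\to\{0,1\}$ with $S\subseteq\{0,1\}^n$, presented in sorted order. Its size is $|S|$, and $\bar y$ is the dataset with all labels flipped. Thus $f|_S$ is entirely correct and $\bar f|_S$ is entirely wrong. Throughout, $B=B(n)\ge1$ is a nondecreasing polynomial.

**Definition 2 (Approximate-correct algorithm [MMD25, Def. 8]).** A proper PAC learner is *approximate-correct* with sample size $B$ if, at a suitable inverse-polynomial error parameter, the following hold on all datasets of size at least $B$.

1. It never outputs a concept that contradicts every label.
2. On $f^\alpha|_S$, some random string makes it output an index $\beta$ with $\Delta(f^\alpha,f^\beta)<1/3$.

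We use the strict inequality that appears in the proof in [MMD25]. With the non-strict inequality displayed in their definition, read $c>1/3$ for $c\ge1/3$ below.

**Definition 3 (Label-sensitive algorithm).** A randomized polynomial-time algorithm $\mathcal A$ is *label-sensitive* for $f$, with sample size $B$, if there are a polynomial-time decidable set $N=N_n$ of outputs and a polynomial $q$ such that $p(y)=\Pr_r[\mathcal A(y,r)\in N]$ satisfies
$$p(f|_S)>(1+1/q)\,p(\bar f|_S)\qquad\text{whenever }|S|=B.$$
It is *one-sided* if always $p(\bar f|_S)=0$. It has an *additive gap* if always $p(f|_S)\ge p(\bar f|_S)+1/q$.

This definition requires neither a PAC guarantee nor any structure on $\mathcal F$. An approximate-correct algorithm for a $c$-distinct class with $c\ge1/3$ is one-sided label-sensitive, with $N=\{\alpha\}$. Indeed, Property 2 and distinctness give $p(f|_S)>0$, while Property 1 gives $p(\bar f|_S)=0$.

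**Definition 4 (Label test).** A *$B$-test* for $f$ is a predicate $V$ on datasets of size $B$ such that
$$V(f|_S)=1\quad\text{and}\quad V(\bar f|_S)=0\qquad\text{whenever }|S|=B.$$
Its values on all other datasets are unconstrained.

## 3 Hardness result for approximate-correct identification

Our main result is the following.

**Theorem 1 (Hardness of identification, one-sided case).** *Let $f$ be a target with language $\mathcal L$ in a $c$-distinct class, $c\ge1/3$, that has a classical approximate-correct algorithm with sample size $B$. More generally, let $f$ be any target with a classical one-sided label-sensitive algorithm of sample size $B$. Then:*

1. *Some language in $\mathsf{ZPP}^{\mathsf{NP}^{\mathsf{NP}}}$ differs from $\mathcal L$ on at most $B(n)-1$ inputs of each length $n$.*
2. *$\mathcal L\in\mathsf{NP/poly}\cap\mathsf{coNP/poly}$.*
3. *If $\mathcal L$ is $\mathsf{BQP}$-hard under injective polynomial-time reductions, then $\mathsf{BQP}\subseteq\mathsf{NP}\cap\mathsf{coNP}$.*

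*Proof sketch.* The full proof is in Appendix C. Guessing the learner's random string gives a $B$-test in $\mathsf{NP}$. A covering argument then gives nondeterministic circuits for $f$ and its complement. We repeatedly sample candidate circuits and use the test to discard a constant fraction of the candidates. When this is no longer possible, the majority of the sample has fewer than $4B$ errors. Every function compatible with the test is now a short modification of this majority, so we can compute the lexicographically first such function. For the last part, we apply the test to many encodings of a single instance. ∎

Part 1 gives error below $B/2^n$ under the uniform distribution. The same language has negligible error under every distribution of superlogarithmic min-entropy.

The proof never uses $\mathcal L\in\mathsf{BQP}$, so it also applies to the yes-instances of a promise problem. In particular, part 3 applies to the usual quantum circuit-acceptance problem, since padding makes reductions to it injective.

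For the converse direction, define
$$f^*(a,b,x)=b\oplus(a\wedge f(x)),\qquad \mathcal F_f=\{\mathbf 0,\mathbf 1,f^*\},$$
where $a,b$ are bits. Since $f^*$ is balanced, $\mathcal F_f$ is $1/2$-distinct.

**Theorem 2 (Optimality).**

1. *If the language $\mathcal L$ of $f$ is in $\mathsf{NP}\cap\mathsf{coNP}$, then $\mathcal F_f$ has a classical approximate-correct algorithm. It has one with polynomial advice if and only if $\mathcal L\in\mathsf{NP/poly}\cap\mathsf{coNP/poly}$.*
2. *Relative to some oracle $\mathcal O$, a $1/2$-distinct class of $\mathsf{BQP}^{\mathcal O}$ functions has a classical approximate-correct algorithm, yet one of its targets is outside $\mathsf{HeurBPP}^{\mathsf{NP}^{\mathcal O}}$ under the uniform distribution.*
3. *For unrestricted targets, the bound $B-1$ in Theorem 1 cannot be lowered, even if every decidable language is allowed as an approximation.*

*Proof sketch.* The full proof is in Appendix D. Any test in $\mathsf{NP}$ can be turned back into a learner. For part 2, the oracle hides a witness for every dataset except the entirely wrong ones. A machine with one level of $\mathsf{NP}$ oracle cannot detect which witnesses are missing. A separate encoding reveals the target to quantum machines. ∎

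## 4 Hardness results for learners that can err

Property 1 in Definition 2 is a zero-error requirement. We can drop it and still improve on both the level and the error bound of [MMD25].

**Theorem 3 (Hardness of identification, two-sided case).** *Suppose a target with language $\mathcal L$, in an arbitrary concept class, has a classical label-sensitive algorithm with sample size $B$. Then:*

1. *A randomized polynomial-time algorithm with an $\mathsf{NP}^{\mathsf{NP}}$ oracle decides $\mathcal L$ with probability at least $2/3$ on all but at most $16B(n)$ inputs of each length.*
2. *$\mathcal L\in\mathsf P^{\mathsf{NP}}/\mathsf{poly}$.*
3. *If $\mathcal L$ is $\mathsf{BQP}$-hard under injective polynomial-time reductions, then $\mathsf{BQP}\subseteq\mathsf{BPP}^{\mathsf{NP}}$.*

*With an additive gap, an $\mathsf{NP}$ oracle suffices in part 1, and the other conclusions become $\mathcal L\in\mathsf{P/poly}$ and $\mathsf{BQP}=\mathsf{BPP}$.*

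*Proof sketch.* Estimating $p(y)$ and $p(\bar y)$ gives a test. A hybrid argument and the minimax theorem give small oracle circuits for $f$. We then use the same search as in Theorem 1. The details are in Appendix C. ∎

## 5 Hardness results for arbitrary proper PAC learners

The class $\mathcal F_f$ is properly learnable for every $f$: output $f^*$ if both labels occur, and the observed constant otherwise. A theorem for ordinary learners must therefore allow an exceptional concept. For distinct classes and weak prediction, one exception is enough.

**Theorem 4 (Hardness of identification, proper PAC case).** *Let $\mathcal F$ be average-case-smooth for a polynomial-time computable metric $d$ and $C\ge1/\mathrm{poly}(n)$. Suppose it has a classical proper PAC learner, possibly with polynomial advice. For every inverse polynomial $\rho$ there is a polynomial $q$ such that, whenever $d(\alpha,\beta)\ge\rho$, at least one of $f^\alpha,f^\beta$ agrees with a circuit of size $q(n)$ on a fraction at least $1/2+1/q(n)$ of the inputs.*

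*In particular, in a $c$-distinct class with $c\ge1/\mathrm{poly}(n)$ and such a learner, all but at most one concept of each length have such a circuit.*

*Proof sketch.* On random labels, the learner cannot usually land near both $\alpha$ and $\beta$. It therefore distinguishes one of these concepts from noise, which yields a predictor. See Appendix E. ∎

We apply this to learning observables [MGD24]. Let $f$ be the characteristic function of $\mathcal L\in\mathsf{BQP}$. Let $t(n)\ge3$ be an odd-valued polynomial, and let $m$ be the power of two in $[n,2n)$. Define $\mathcal F_{\mathcal L,t}$ by
$$f^\alpha(j,w)=\alpha_j\oplus g(w),\qquad g(w)=f(w_1)\oplus\dots\oplus f(w_t),$$
where $\alpha\in\{0,1\}^m$, $j\in[m]$ and $w_i\in\{0,1\}^n$.

To realize these concepts, run an amplified quantum circuit for $g(w)$. In a second register, prepare the $m$-qubit basis state whose only $1$ is at position $j$. The two-local observable
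$$O(\alpha)=\tfrac12\sum_{i=1}^m(-1)^{\alpha_i}Z_{\rm out}\otimes(I-Z_i)$$
then has expectation within $2^{-n}$ of $(-1)^{f^\alpha(j,w)}$.

Say that a learner has *weak Property 1* if, on every dataset of at least some fixed polynomial size, its output contradicts all labels with probability at most $1/3$.

**Corollary 1 (Separations for learning observables).** *The class $\mathcal F_{\mathcal L,t}$ has a quantum proper PAC learner with weak Property 1. Moreover:*

1. *It has a classical proper PAC learner with weak Property 1 if and only if $\mathcal L\in\mathsf{BPP}$.*
2. *It has a classical proper PAC learner with polynomial advice for every $t$ if and only if $(\mathcal L,\mathsf{Unif})\in\mathsf{HeurP/poly}$.*

The proof is in Appendix E. By part 1, a separation against approximate-correct algorithms, as in [MMD25, Corollary 1], already follows from $\mathsf{BQP}\ne\mathsf{BPP}$.

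## 6 Discussion

Theorems 1 and 2 show that the additional guarantees in Definition 2 amount, up to advice, to nondeterministic evaluation of the target. Ordinary proper learners need not have this power. The obstruction that Theorem 4 gives for them is unpredictability. The resulting non-uniform assumption is not known to be comparable with the assumption of [MMD25].

Two questions remain open. We do not know whether $\mathsf{ZPP}$ can be replaced by $\mathsf P$ in Theorem 1. We also do not know whether a uniform assumption suffices to rule out all proper PAC learners for the observable classes above.

## Reproducibility statement

No experiments are involved. The appendices prove all new statements, and Appendix B states the external results they use.

## References

- [AB09] S. Arora, B. Barak. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.
- [ABG03] A. Amir, R. Beigel, W. Gasarch. Some connections between bounded query classes and non-uniform complexity. *Information and Computation* 186, 2003.
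- [AIK22] S. Aaronson, D. Ingram, W. Kretschmer. The acrobatics of BQP. CCC 2022.
- [BCG+96] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon. Oracles and queries that are sufficient for exact learning. *JCSS* 52, 1996.
- [BEG14] S. Beigi, O. Etesami, A. Gohari. The value of help bits in randomized and average-case complexity. arXiv:1408.0499.
- [BGP00] M. Bellare, O. Goldreich, E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation* 163, 2000.
- [BME+26] R. Bandyopadhyay, R. Molteni, J. Eisert, V. Dunjko, S. Jerbi. Provable learning separation for predicting time-evolution of quantum many-body systems. arXiv:2607.06472.
- [Cai07] J.-Y. Cai. $\mathsf S_2^p\subseteq\mathsf{ZPP}^{\mathsf{NP}}$. *JCSS* 73, 2007.
- [GD23] C. Gyurik, V. Dunjko. Exponential separations between classical and quantum learners. arXiv:2306.16028.
- [HNOS96] L. Hemaspaandra, A. Naik, M. Ogihara, A. Selman. Computing solutions uniquely collapses the polynomial hierarchy. *SIAM J. Comput.* 25, 1996.
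- [Imp95] R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS 1995.
- [KMD26] A. Kurkin, R. Molteni, V. Dunjko. Towards understanding quantum advantage in generative modeling. arXiv:2612.02404.
- [MGD24] R. Molteni, C. Gyurik, V. Dunjko. Exponential quantum advantages in learning quantum observables from classical data. arXiv:2405.02027.
- [MMD25] R. Molteni, S. C. Marshall, V. Dunjko. Quantum machine learning advantages beyond hardness of evaluation. arXiv:2504.15964; ICLR 2026.
- [RT22] R. Raz, A. Tal. Oracle separation of BQP and PH. *JACM* 69, 2022.
- [Sto83] L. Stockmeyer. The complexity of approximate counting. STOC 1983.
- [Tra63] B. Trakhtenbrot. On the frequency computation of functions. *Algebra i Logika* 2, 1963.
- [Yao82] A. Yao. Theory and applications of trapdoor functions. FOCS 1982.

## A Related works

### A.1 Previous results on learning separations

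The separations for observables in [MGD24] and for dynamics in [BME+26] require the learner to predict new labels. The closest work to ours is [MMD25], from which we take the model and the idea of running the learner on flipped labels. Kurkin, Molteni and Dunjko [KMD26] later obtained two identification separations for distribution learning, one of which also imposes consistency requirements on the learner.

### A.2 Origins of the proof techniques

Lemma 1 adapts the advice argument of Amir, Beigel and Gasarch [ABG03] to a nondeterministic test. As noted in [BEG14], their argument puts sets that are membership comparable on polynomially many inputs in $\mathsf{NP/poly}\cap\mathsf{coNP/poly}$. Nondeterministic selectors on two inputs were studied in [HNOS96].

Lemma 2 and Theorem 4 use Yao's hybrid argument [Yao82]. The minimax step follows Nisan's proof of the hard-core lemma [Imp95].

Shrinking a set of candidates by sampling comes from [BCG+96] and [Cai07]. The observation that all functions compatible with a test are close is familiar from frequency computation [Tra63]. Our additions are a search that needs no correctly labeled counterexample, and the step that makes its result independent of the random choices.

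Encoding oracle bits in Raz–Tal instances follows [AIK22].

## B Definitions and tools from complexity theory

We write $(\mathcal L,\mathsf{Unif})\in\mathsf{HeurBPP}^K$ if, for every polynomial $p$, some randomized polynomial-time algorithm with oracle $K$ is correct with probability at least $2/3$ on a fraction at least $1-1/p(n)$ of the inputs, for all large $n$. Inverse-polynomial error is the regime treated by the reductions of [MMD25]. The class $\mathsf{HeurP/poly}$ is defined in the same way with polynomial-size circuits.

**Fact 1 (Uniform generation [BGP00], relativized).** Given a circuit with $K$-oracle gates that accepts a nonempty set $W$, a randomized polynomial-time algorithm with an $\mathsf{NP}^K$ oracle reports failure with probability at most $1/2$ and otherwise outputs a uniform element of $W$.

**Fact 2 (Approximate counting [Sto83]).** With an $\mathsf{NP}$ oracle, the acceptance probability of a circuit of size $s$ can be estimated within a factor $1+\eta$, with failure probability $\delta$, in randomized time $\mathrm{poly}(s,1/\eta,\log(1/\delta))$.

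**Fact 3 ([RT22], amplified by independent repetition).** There are distributions $\mathcal D_n$ on strings of length $2^{O(n)}$ and a uniform $\mathrm{poly}(n)$-time quantum query algorithm that distinguishes $\mathcal D_n$ from uniform with error at most $2^{-n}$ on each distribution. Constant-depth circuits of size $2^{\mathrm{poly}(n)}$ have distinguishing advantage $2^{-\Omega(n)}$.

**Fact 4 (Yao's XOR lemma; see [AB09, Chapter 19]).** Let $\gamma>2(1-\eta)^t$. If a circuit of size $s$ computes the $t$-fold XOR of $f:\{0,1\}^n\to\{0,1\}$ on a fraction at least $1/2+\gamma$ of its inputs, then a circuit of size $\mathrm{poly}(n,s,1/\gamma,1/\eta)$ computes $f$ on a fraction at least $1-\eta$.

## C Proofs of hardness for label-sensitive identification

We assume $2^n\ge5B^2$. The finitely many other lengths are handled by tables.

### C.1 Construction of small circuits

**Lemma 1 (Nondeterministic circuits).** *If $f$ has a $B$-test in $\mathsf{NP/poly}$, then $f^{-1}(0)$ and $f^{-1}(1)$ have polynomial-size nondeterministic circuits.*

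*Proof.* Call a dataset $y$ of size $B$ *excluded* if $V(\bar y)=1$. No entirely correct dataset is excluded, and every entirely wrong one is.

For disjoint sets $X,Z$ of inputs, a *$Z$-cover of $X$* is an excluded dataset $y$ with $\operatorname{dom}y\subseteq X\cup Z$ that agrees with $f$ on $\operatorname{dom}y\cap Z$. Let $U_k(Z)$ be the family of $k$-element sets that are disjoint from $Z$ and have no $Z$-cover. Then
$$U_0(Z)=\{\emptyset\},\qquad U_B(Z)=\emptyset.$$
If $Z\subseteq Z'$ and $X$ is disjoint from $Z'$, every $Z$-cover of $X$ is a $Z'$-cover. Hence $U_k(Z')\subseteq U_k(Z)$.

Start with $Z=\emptyset$. Whenever some $z\notin Z$ and some $k\le B$ with $U_k(Z)\ne\emptyset$ satisfy
$$|U_k(Z\cup\{z\})|\le\tfrac34|U_k(Z)|,$$
add $z$ to $Z$. Since $|U_k(\emptyset)|\le2^{nB}$, each $k$ is used $O(nB)$ times. The process therefore stops with $|Z|=O(nB^2)$. Fix $k<B$ with $U_k(Z)\ne\emptyset$ and $U_{k+1}(Z)=\emptyset$.

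Let $x\notin Z$ and $X\in U_k(Z)$. Say that $X$ *votes for $b$ at $x$* if $x\notin X$ and some $Z$-cover of $X\cup\{x\}$ gives $x$ the label $1-b$. Given $f|_Z$, a vote is certified by the cover together with a witness for $V$.

Call $X$ *good for $x$* if $X\in U_k(Z\cup\{x\})$. By the stopping rule, more than $3/4$ of $U_k(Z)$ is good for $x$.

Suppose $X$ is good for $x$. Then $X\cup\{x\}$ has $k+1$ elements, so it has a $Z$-cover. Every such cover contains $x$ and labels it incorrectly, since otherwise it would be a $(Z\cup\{x\})$-cover of $X$. Thus $X$ votes for $f(x)$ and does not vote for $1-f(x)$.

Draw $8n$ independent uniform members of $U_k(Z)$. For a fixed $x\notin Z$, Hoeffding's inequality bounds the probability that at most half are good by $e^{-n}$. Some list therefore has a good majority for every $x\notin Z$. Hardwire this list and $f|_Z$. Outside $Z$, we have $f(x)=b$ exactly when more than half of the list votes for $b$, which is a nondeterministic condition. ∎

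**Lemma 2 (Oracle circuits).** *If $V$ is a $B$-test for $f$, then $f$ has a circuit of size $\mathrm{poly}(n,B)$ with $V$-gates.*

*Proof.* Extend $V$ to sequences of $B$ labeled points, with value $0$ if an input repeats. For a sequence $c$ of $B-1$ labeled points, put
$$h_c(x)=V(c,(x,1))-V(c,(x,0)),\qquad \sigma(x)=2f(x)-1.$$

Let $\mu$ be a distribution that gives each input probability at most $1/B^2$. Draw $B$ independent inputs from $\mu$, and label the first $i$ correctly and the rest incorrectly. For $i=0$, the test never accepts. For $i=B$, it accepts whenever the inputs are distinct, which has probability at least $1/2$. Some step therefore raises the acceptance probability by at least $1/(2B)$. Fixing the other labeled points gives a sequence $c$ with
$$\mathbb E_{x\sim\mu}[\sigma(x)h_c(x)]\ge\frac1{2B}.$$

These distributions $\mu$ form a compact convex set. By the minimax theorem, a single distribution $\nu$ on sequences $c$ achieves this bound in expectation against all of them. It follows that fewer than $B^2$ inputs satisfy $\sigma(x)\,\mathbb E_\nu h_c(x)<1/(2B)$, since otherwise the uniform distribution on those inputs would violate the bound.

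Hardwire $f$ on those inputs, and draw $8nB^2$ independent sequences from $\nu$. At any other input, the sum of their values $h_c(x)$ fails to have sign $\sigma(x)$ with probability at most $e^{-n}$. Some choice works for all of these inputs. ∎

### C.2 Searching without correct labels

**Lemma 3 (Reconstruction).** *Let $V$ be a $B$-test for $f$. Let $h_\theta:\{0,1\}^n\to\{0,1,\bot\}$, for $\theta\in\{0,1\}^s$ and polynomial $s\ge1$, be a family containing $f$. Suppose $V$ and $h_\theta(x)$ are computable in polynomial time with oracle $K$, possibly using an auxiliary input string.*

*There is a randomized polynomial-time algorithm, with an $\mathsf{NP}^K$ oracle and the same auxiliary input, that reports failure with probability at most $1/24$. Otherwise it outputs a list $\theta_1,\dots,\theta_\ell$ such that, outside a set of fewer than $4B$ inputs, more than half of the values $h_{\theta_i}(x)$ equal $f(x)$.*

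*Proof.* A *challenge* is any dataset $y$ of size $4B$. It *eliminates* $\theta$ if either of the following holds:

- $h_\theta$ takes the value $\bot$ somewhere on $\operatorname{dom}y$.
- $h_\theta$ differs from $y$ on at least $B$ points, and $V(y|_S)=1$ for the set $S$ of the first $B$ such points.

Elimination is decidable in polynomial time with oracle $K$. It has two properties.

(a) *No challenge eliminates an index of $f$.* For such an index, $y|_S=\bar f|_S$, which the test rejects. This holds whether or not the challenge is correctly labeled.

(b) *The challenge $f|_X$ eliminates every $\theta$ for which $h_\theta$ differs from $f$ on at least $B$ points of $X$.* This follows from $V(f|_S)=1$.

Set $\ell=\lceil72(4B(n+1)+\ln(144s))\rceil$. The algorithm stores a list of challenges, initially empty. Let $W$ be the set of indices that no stored challenge eliminates. Repeat the following for at most $3s$ rounds, and report failure if no output is produced.

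1. Draw $\ell$ independent uniform elements of $W$, using Fact 1.
2. Ask the $\mathsf{NP}^K$ oracle whether some challenge eliminates at least a third of the sample.
3. If there is none, output the sample. Otherwise find one by prefix search and store it.

*Correctness.* Suppose there is a set $X$ of $4B$ inputs, at each of which at least half of the sample differs from $f$. On average, a sampled function then has at least $2B$ disagreements with $f$ on $X$. If a fraction $\lambda$ has at least $B$ disagreements, then
$$2B\le4B\lambda+B(1-\lambda),$$
so $\lambda\ge1/3$. By (b), the challenge $f|_X$ prevents this sample from being output. Hence every output has the stated property.

*Termination.* There are at most $2^{4B(n+1)}$ challenges. A challenge that eliminates less than a quarter of $W$ eliminates a third of the sample with probability at most $e^{-\ell/72}$. Take a union bound over challenges and rounds. Except with probability $1/48$, every stored challenge removes at least a quarter of the current $W$.

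By (a), $W$ is never empty. Since $2^s(3/4)^{3s}<1$, the algorithm then produces an output within $3s$ rounds. Repeating the sampler of Fact 1 makes its total failure probability at most $1/48$. ∎

### C.3 Proof of Theorem 1

The predicate $V(y)=[\exists r:\mathcal A(y,r)\in N]$ is a $B$-test in $\mathsf{NP}$. Part 2 follows from Lemma 1.

**Part 1.** We proceed in three steps.

*Step 1: a nearby function with certificates.* Let $\theta$ encode a pair $(C_0,C_1)$ of nondeterministic circuits, of the size given by Lemma 1. Put $h_\theta(x)=b$ if $C_b$ accepts $x$ and $C_{1-b}$ does not. In all other cases put $h_\theta(x)=\bot$. Apply Lemma 3 with $K=\mathrm{SAT}$.

From the resulting list, build nondeterministic circuits $D_0,D_1$, where $D_b$ accepts when more than half of the listed circuits $C_b$ accept. Outside a set of fewer than $4B$ inputs, $D_{f(x)}$ accepts and $D_{1-f(x)}$ rejects.

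Let $Q$ be the set of inputs accepted by both circuits or by neither. It has fewer than $4B$ elements, and membership in it is decidable with an $\mathsf{NP}$ oracle. We can therefore list $Q$ by prefix search with an $\mathsf{NP}^{\mathsf{NP}}$ oracle.

Define $g=0$ on $Q$. Elsewhere, let $g(x)$ be the unique $b$ such that $D_b$ accepts $x$. Then $g$ is total and differs from $f$ on fewer than $4B$ inputs. Given $D_0,D_1,Q$, the statement $g(x)=b$ is an $\mathsf{NP}$ condition for both values of $b$.

*Step 2: a canonical function.* Call $u:\{0,1\}^n\to\{0,1\}$ *admissible* if $V(\bar u|_S)=0$ for all sets $S$ of size $B$. The target $f$ is admissible. If $u$ differs from $f$ throughout a set $S$ of size $B$, then $\bar u|_S=f|_S$ is accepted. So every admissible function differs from $f$ on at most $B-1$ inputs.

Let $u_n$ be the admissible function with the lexicographically first truth table. It depends only on $V$ and $n$. It remains to compute it.

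*Step 3: computing the canonical function.* Every admissible function has the form $g\oplus\mathbf 1_E$ with $|E|<5B$. Admissibility of $g\oplus\mathbf 1_E$ is a $\mathsf{coNP}$ condition on $E$. To refute it, guess $S$, the values of $g$ on $S$ with their certificates, and a witness for $V$.

Identify inputs with $0,\dots,2^n-1$. To $E=\{e_1<\dots<e_j\}$ assign the key
$$(\kappa(e_1),\dots,\kappa(e_j),0,\dots,0)\in\mathbb Z^{5B},\qquad \kappa(e)=(1-2g(e))(2^n-e).$$

The lexicographic order of keys agrees with that of truth tables. To see this, let $e$ be the least element of $E\triangle E'$, say $e\in E$. At the first coordinate where the keys differ, that of $E$ contains $\kappa(e)$, and that of $E'$ contains a number of smaller absolute value. Thus $E$ has the smaller key exactly when $g(e)=1$. This is also exactly when $g\oplus\mathbf 1_E$ has the smaller truth table.

Whether some $E$ with $g\oplus\mathbf 1_E$ admissible has key at most a given value is an $\mathsf{NP}^{\mathsf{NP}}$ question. Keys have polynomial length, so binary search finds the least one. This determines $E$, and hence $u_n(x)=g(x)\oplus\mathbf 1_E(x)$.

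The algorithm either reports failure, with probability at most $1/24$, or returns $u_n(x)$. The language defined by $(u_n)_n$ is therefore in $\mathsf{ZPP}^{\mathsf{NP}^{\mathsf{NP}}}$.

**Part 3.** Let $J\in\mathsf{BQP}$. The language $\{\langle x,i\rangle:x\in J\}$ is also in $\mathsf{BQP}$, so it has an injective reduction $\pi$ to $\mathcal L$. For $|x|=|i|=n$, let the polynomial $\ell=\ell(n)$ bound $|\pi(\langle x,i\rangle)|$.

For large $n$, compute the images of the first $(\ell+1)B(\ell)$ choices of $i$. They are distinct, so at least $B(\ell)$ of them share a length $k\le\ell$. Let $S$ consist of $B(k)$ of these.

On $S$, the target is constant with value $[x\in J]$. Hence $V$ accepts the all-one dataset on $S$ exactly when $x\in J$. It accepts the all-zero dataset exactly when $x\notin J$. Thus $J\in\mathsf{NP}\cap\mathsf{coNP}$. ∎

### C.4 Proof of Theorem 3

Use Fact 2 to estimate $p(y)$ within a factor $1+1/(3q)$, with failure probability $2^{-B(n+1)}/24$. Use the same random string $\omega$ for every $y$, and call the estimate $\hat p_\omega(y)$. With probability at least $23/24$, all estimates for datasets of size $B$ are accurate. Since $(1+1/(3q))^2\le1+1/q$, the predicate
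$$V_\omega(y)=[\hat p_\omega(y)>\hat p_\omega(\bar y)]$$
is then a $B$-test. It is computable in polynomial time with oracle $K=\mathrm{SAT}$.

With an additive gap, estimate $p(y)$ to within $1/(3q)$ by sampling instead. This gives the same statement with $K=\emptyset$.

For each good $\omega$, Lemma 2 gives a $K$-oracle circuit for $f$ of a fixed polynomial size. This proves part 2.

For part 1, draw $\omega$ and apply Lemma 3 to all $K$-oracle circuits of that size, with auxiliary input $\omega$. Answer with the majority of the resulting list. The list is chosen independently of the input.

With probability at least $11/12$, the string $\omega$ is good and the search succeeds. On this event there are fewer than $4B$ errors. Any input whose overall error probability exceeds $1/3$ contributes more than $1/4$ to the expected number of errors on this event. There are therefore fewer than $16B$ such inputs.

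For part 3, use $V_\omega$ in the last argument of Section C.3. This puts every $J\in\mathsf{BQP}$ in $\mathsf{BPP}^K$. ∎

## D Proofs of optimality

### D.1 Construction of a learner from a test

**Lemma 4 (Tests give learners).** *Suppose $h$ has a $B$-test in $\mathsf{NP}$. Suppose also that there are polynomial-time decidable sets $E_0,E_1$, each of density at least $1/4$, with $h=b$ on $E_b$. Then $\{\mathbf0,\mathbf1,h\}$ has a classical approximate-correct algorithm with sample size $B$. The statement also holds with advice and relative to an oracle.*

*Proof.* On a sample $T$, use the first rule that applies.

1. If $T$ contains a point of $E_0$ labeled $0$ and a point of $E_1$ labeled $1$, output $h$.
2. If the first $|T|$ random bits are zero, and the remaining bits encode a size-$B$ subdataset of $T$ together with an accepting witness for the test, output $h$.
3. Output the constant function equal to the first label.

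Every output agrees with at least one label. For rule 2, this holds because the test rejects entirely wrong datasets. So Property 1 holds.

On a correctly labeled dataset of size at least $B$, the target is output with positive probability. For $h$ this happens by rule 1 or 2, and for a constant it happens by rule 3. So Property 2 holds.

On uniform examples, the output differs from the target with probability at most $2(3/4)^{|T|}$. This gives the PAC guarantee. ∎

If $f$ has a $B$-test $V$ in $\mathsf{NP}$, then $f^*$ has a $2B$-test in $\mathsf{NP}$, as follows. If some input has $a=0$, check the label of the first such input against its bit $b$. Otherwise, choose $B$ inputs with a common value of $b$, XOR their labels with $b$, and apply $V$ to their $x$-parts. Taking $E_b=\{(0,b,x):x\in\{0,1\}^n\}$ in Lemma 4 gives a learner for $\mathcal F_f$.

**Proof of Theorem 2, part 1.** If $\mathcal L\in\mathsf{NP}\cap\mathsf{coNP}$, the predicate $[f(x)=b]$ is a $1$-test in $\mathsf{NP}$, so the construction above applies. The same holds with advice. Conversely, a learner with advice gives a test for $f^*$ in $\mathsf{NP/poly}$. Apply Lemma 1 and use $f(x)=f^*(1,0,x)$. ∎

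**Proof of Theorem 2, part 3.** List the decidable languages as $J_1,J_2,\dots$, each infinitely often. Let $Q_n$ be the first $B(n)-1$ strings of length $n$. Let $h$ disagree with $J_n$ throughout $Q_n$, and put $h(x)=x_1$ elsewhere.

Every set of $B$ inputs contains a point outside $Q_n$. Checking the label of the first such point is a $B$-test. For large $n$, the class $\{\mathbf0,\mathbf1,h\}$ is $0.4$-distinct, and Lemma 4 applies with $E_b=\{x\notin Q_n:x_1=b\}$. Every decidable language makes at least $B(n)-1$ errors at infinitely many lengths. ∎

### D.2 The oracle separation

We prove Theorem 2, part 2. The oracle has one part for each $n$, stored on strings of length at least $n$. A part is specified by three objects.

- A key $k\in\{0,1\}^{n^2}$, read as a polynomial of degree below $n$ over $\mathbb F_{2^n}$. Let $f_k(x)$ be the first bit of its value at $x$.
- One block for each key bit, of the length in Fact 3.
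- A string $w(y)\in\{0,1\}^n$ for each dataset $y$ of size $n$.

Call $y$ *missing* if it is entirely wrong for $f_k$. The oracle stores the blocks. It also contains the pair $(y,w(y))$ for every $y$ that is not missing, and no other pairs. Thus
$$V(y)=[\exists v:(y,v)\in\mathcal O]$$
is an $n$-test in $\mathsf{NP}^{\mathcal O}$ for the function $f$ defined by the keys.

Call a part *readable* if the algorithm of Fact 3 recovers each key bit from its block with probability at least $2/3$. If all but finitely many parts are readable, then $f$ is a $\mathsf{BQP}^{\mathcal O}$ function.

To draw a random part, choose $k$ and all $w(y)$ uniformly and independently. Draw block $i$ from $\mathcal D_n$ if $k_i=1$, and uniformly otherwise. By Markov's inequality, the part is readable with probability at least $1-3n^22^{-n}$. The values of $f_k$ at any $n$ distinct points are independent uniform bits.

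**Claim.** *Fix a clocked randomized polynomial-time machine $M$ with an $\mathsf{NP}^{\mathcal O}$ oracle, and fix all other parts. For a random $n$-th part and any $x\in\{0,1\}^n$,*
$$\Pr[M(x)=f_k(x)]\le\tfrac12+2^{-\Omega(n)}.$$

*Proof.* Fix the coins of $M$. For fixed $k$ and $w$, its output is computed by a constant-depth circuit of size $2^{\mathrm{poly}(n)}$ in the bits of the blocks. By Fact 3 and a hybrid argument, replacing all blocks by uniform ones changes the success probability by $2^{-\Omega(n)}$. Make this replacement.

Let $\mathcal O^+$ be obtained by adding $(y,w(y))$ for every missing $y$ of this part. Then $\mathcal O^+$ is independent of $k$. Run $M$ with each oracle, treating direct oracle queries as special $\mathsf{NP}$ queries. In each run, choose the first accepting path of every query answered yes. These paths read polynomially many oracle positions in total.

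Given $k$, the paths of the $\mathcal O$-run are independent of $w(y)$ for missing $y$. Each position they read is therefore an added pair with probability at most $2^{-n}$.

The paths of the $\mathcal O^+$-run are independent of $k$, and a fixed dataset is missing with probability $2^{-n}$. The same bound therefore holds for them.

Except with probability $\mathrm{poly}(n)2^{-n}$, no chosen path reads a position where the oracles differ. A yes-answer in either run is then a yes-answer to the same query in the other. By induction on the queries, the two runs coincide. The output with $\mathcal O^+$ is independent of the uniform bit $f_k(x)$, which proves the claim. ∎

By the claim and Markov's inequality, the success probability of $M$, averaged over $x$ and its coins, exceeds $0.6$ for at most a fraction $5/6+o(1)$ of random parts. For large $n$, some readable part therefore holds it to at most $0.6$.

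Start with arbitrary parts, readable at all large lengths. Enumerate the clocked machines, each infinitely often. At each stage, choose a sufficiently large $n$, beyond all earlier choices and all query lengths possible in the computations considered so far. Replace the $n$-th part by a readable one that holds the current machine to average success at most $0.6$.

For the resulting oracle, $f$ is a $\mathsf{BQP}^{\mathcal O}$ function. By Section D.1, $\mathcal F_f$ has a classical approximate-correct algorithm. A heuristic algorithm for $f^*$ with error fraction $1/80$, run on inputs $(1,0,x)$, would compute $f$ with average success at least $\frac{19}{20}\cdot\frac23>0.6$ at all large lengths. The construction rules this out. ∎

## E Proofs for arbitrary proper PAC learners

### E.1 Proof of Theorem 4

Run the learner with $\epsilon\le C\rho/3$ and $\delta=1/3$, using $M=\mathrm{poly}(n)$ examples. The balls of radius $\rho/3$ around $\alpha$ and $\beta$ are disjoint. On examples with independent uniform labels, the output lies in one of them, say the ball around $\alpha$, with probability at most $1/2$. On examples labeled by $f^\alpha$, it lies there with probability at least $2/3$, by smoothness.

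Replace the random labels by correct ones, one at a time. Some step raises this probability by at least $1/(6M)$. Fixing the other examples and the coins gives a polynomial-size circuit $D$ with
$$\mathbb E_x\Big[D(x,f^\alpha(x))-\tfrac12\big(D(x,0)+D(x,1)\big)\Big]\ge\frac1{6M}.$$
Predict the label $b$ with the larger value of $D(x,b)$, and use a fair coin for ties. The success probability is $1/2$ plus the left-hand side. Fixing the coin gives the required circuit.

For a $c$-distinct class, take the discrete metric, $C=c$ and $\rho=1$. ∎

### E.2 Proof of Corollary 1

The quantum learner evaluates $g$ on all examples, with total error probability at most $\min(\delta/2,1/3)$. It sets $\alpha_j=y\oplus g(w)$ using the first example $((j,w),y)$ with index $j$, and sets unseen coordinates to zero.

With $\lceil m\ln(2m/\delta)\rceil$ uniform examples, every index occurs except with probability $\delta/2$, so this is a proper PAC learner. On any dataset, its output agrees with the first label whenever the evaluations are correct. This gives weak Property 1.

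**Part 1.** If $\mathcal L\in\mathsf{BPP}$, the same learner runs classically.

Conversely, suppose a classical learner has weak Property 1. Given $x$ of sufficiently large length, form a dataset of the required size from the inputs
$$\big(1,(x,u,u,0^n,\dots,0^n)\big)$$
for distinct strings $u$, all labeled $0$. Since $t$ is odd, $g$ equals $f(x)$ on each of them. An output $\alpha$ that agrees with any label has $\alpha_1=f(x)$. This happens with probability at least $2/3$, so $\mathcal L\in\mathsf{BPP}$.

**Part 2.** Suppose learners exist for all $t$. Given a polynomial $p$, take $t=2np+1$. The class is smooth with $C=1$ for normalized Hamming distance. Apply Theorem 4 to the indices $0^m$ and $1^m$.

After fixing $j$, and negating the output if necessary, we obtain polynomial-size circuits that predict $g$ with inverse-polynomial advantage. This advantage exceeds $2(1-1/p)^t$ for large $n$. Fact 4 then gives polynomial-size circuits for $f$ with error at most $1/p$.

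Conversely, circuits for $f$ with error $1/(10t)$ give a circuit $g'$ for $g$ with error at most $1/10$. For each $j$, take the majority of $y\oplus g'(w)$ over the examples with index $j$. With $O(m\log(m/\delta))$ examples, this recovers $\alpha$ with probability at least $1-\delta$. ∎

## F Discussion on the assumptions in the average-case-smooth case

For smooth classes, the argument of [MMD25] rejects a dataset when some run on flipped labels lands near $\alpha$. For this to preserve correctly labeled datasets, Property 1 must hold for a neighborhood of $\alpha$.

Precisely, suppose that
$$N=\{\beta:d(\alpha,\beta)\le1/(3C)\}$$
is decidable in polynomial time, and that the learner never outputs a member of $N$ on a dataset that is entirely wrong for $f^\alpha$. Property 2 and smoothness give $p(f^\alpha|_S)>0$. The learner is then one-sided label-sensitive, and Theorem 1 applies.

Smoothness and Definition 2 alone give no bound on the complexity of the target.

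**Proposition 1 (Smoothness alone is insufficient).** *For every Boolean function family $f$, there is a class with a classical approximate-correct algorithm in which one concept restricts to $f$ after four input bits are fixed. The class is average-case-smooth with $C=1/8$ for every metric bounded by $1$.*

*Proof.* Use inputs $(z,a,b,x)$ with $z\in\{0,1\}^2$, and let $R$ be the set of inputs with $z=11$. The concepts are
$$\mathbf0,\qquad\mathbf1,\qquad\mathbf1_R,\qquad f^\dagger=\mathbf1_R\cdot f^*.$$
Their pairwise distances are at least $1/8$. The concept $f^\dagger$ is at distance exactly $1/8$ from both $\mathbf0$ and $\mathbf1_R$, and $f^\dagger(11,1,0,x)=f(x)$.

If the sample is consistent with any of the first three concepts, output a random consistent one among them. Otherwise, output $f^\dagger$ if some point outside $R$ has label $0$, and output $\mathbf0$ if there is no such point.

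Every output agrees with some label. In the last case this holds because the sample is inconsistent with $\mathbf1$. So Property 1 holds.

Property 2 is immediate for the first three targets. Consider a dataset labeled by $f^\dagger$. If it is consistent with $\mathbf1$, all its inputs lie in $R$, so it is also consistent with $\mathbf1_R$. In every case, therefore, one of $\mathbf0,\mathbf1_R,f^\dagger$ is output with positive probability. Each is within $1/8$ of the target.

Finally, with probability at least $1-\delta$, a uniform sample of size $O(\log(1/\delta))$ contains a point outside $R$ and points of $R$ with both values of $f^*$. On such a sample the algorithm returns the target. ∎

Taking $f$ to be an arbitrary $\mathsf{BQP}$ function shows that the smooth case of [MMD25, Theorem 5], without an added hypothesis, would contradict the complexity assumption under which it is applied. The $c$-distinct case is unaffected.
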